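\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{remark}{\textbf{Remark}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}

\title{Exponential Forgetting and Finite-Window Q-learning for Every Finite Partially Observable Markov Decision Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The objective is to determine how fast the past is forgotten in a partially observable Markov decision process (POMDP) on finite state and action sets. Known exponential rates require positivity, mixing, mergeability or observability. We show that none of these is needed. In every finite POMDP, uniformly over all policies that keep exploring, predictions of the entire future forget the initial belief exponentially fast. From a stationary start, the estimate of the hidden state based on the last $N$ steps is also exponentially close to the estimate based on the whole history. Both results follow from a submultiplicative inequality for the Bayes filter. It follows that a stable finite filter is always exponentially stable, and that the block estimates of the entropy rate converge exponentially for every finite hidden Markov model. We also show that, under an ergodic behavior policy, on-line Q-learning on a window of logarithmic length learns a near-optimal policy from a number of samples polynomial in the inverse accuracy.
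\end{abstract}

\section{Introduction}
Reinforcement learning (RL) algorithms such as Q-learning need the state of the environment. In a partially observable Markov decision process (POMDP) the state is hidden, and using the current observation in its place can give arbitrarily poor results~\cite{singh}. Two remedies are common. One runs a recursive state predictor (Bayes filter) from a guessed initial belief. The other stacks the last $N$ observations, as in~\cite{mnih}. Both rely on the remote past being forgotten, and the speed of forgetting decides their cost. A table indexed by windows has size exponential in $N$, so a table of polynomial size calls for exponential forgetting.

In~\cite{yoon}, Yoon, Lee and Hovakimyan treat a POMDP under a behavior policy as a hidden Markov model (HMM) whose output contains the observation, the action and the reward. They feed a recursive state predictor to Q-learning. Their analysis rests on geometric ergodicity of the predictor, obtained from a primitive action-averaged transition matrix and a positive observation matrix. However, the exact predictor multiplies by the transition matrix of the action actually taken, and these two assumptions do not make it forget (Section~\ref{sec:ex}). Many POMDPs also have deterministic sensors. This raises the question of what an arbitrary finite POMDP forgets, and how fast.

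For HMMs the question goes back to Blackwell~\cite{blackwell}. Birch~\cite{birch} proved exponential convergence of the entropy approximations for positive transition matrices. In~\cite{atar,legland}, the authors proved exponential stability of the filter under mixing and positivity conditions. Kaijser~\cite{kaijser} showed that the filter of an ergodic chain need not forget at all. The ergodic models with a stable filter were characterized in~\cite{chigansky}, without a rate; see also~\cite{vanhandel} and the recent duality approach in~\cite{mehta}. Travers~\cite{travers} extended Birch's theorem to models with path-mergeable states. Without assumptions, predictions are known to merge~\cite{dubins}, and a window of length $N$ predicts with average error $O(N^{-1/2})$~\cite{sharan}. To our knowledge, an exponential rate for all finite HMMs was open.

The same gap appears in RL. In~\cite{kara}, Kara and Y\"uksel bound the loss of finite-window Q-learning by a filter stability term, which decays exponentially under conditions on Dobrushin coefficients. A model-based counterpart is studied in~\cite{jordan}. In~\cite{golowich}, the authors prove exponential stability when the observation matrix separates beliefs.

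In this paper, we prove exponential forgetting for every finite POMDP and derive a guarantee for on-line Q-learning with no condition on the sensor. The main tool is a coefficient that is submultiplicative for filters, much as the Dobrushin coefficient is for Markov chains. It turns qualitative convergence into exponential convergence. The closest earlier idea is the submultiplicative sum of exterior squares used in~\cite{benoist} for quantum trajectories, under a purification assumption. A square-root potential also appears in~\cite{golowich}. What removes the assumptions here is to work either modulo the unobservable subspace or inside the reachable subspace.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} gives the algorithm and the main results. Section~\ref{sec:ex} shows by examples what cannot be improved, and Section~\ref{sec:con} concludes. The remaining proofs are in the Appendix.

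\section{A POMDP Excited by an Exploring Policy}\label{sec:model}

\subsection{POMDP on finite state-action sets}
The states are $1,\dots,I$ with $I\ge2$, and there are $K$ actions. In state $s_n=i$ the agent sees $o_n$, which has density $O_i(o)$, and chooses $a_n=a$. A feedback signal $\xi_n$ and the next state $s_{n+1}=j$ are then drawn with joint density $F_a(\xi)_{ij}$. The feedback is whatever the agent records after acting. It may be the reward, as in~\cite{yoon}, a quantized reward, or nothing. Both $o$ and $\xi$ may range over arbitrary measurable spaces. Densities exist because only finitely many laws are involved. An HMM is the case $K=1$.

For the extended observation $y=(o,a,\xi)$, define
\[
M(y)_{ij}=O_i(o)F_a(\xi)_{ij}.
\]
For a word $w=y_0\cdots y_{n-1}$ of length $|w|=n$, put $M(w)=M(y_0)\cdots M(y_{n-1})$. Integrals over words include sums over actions. Beliefs are probability row vectors, $\one$ is the column of ones, and $\TV$ is the total variation distance, so $\TV(u,v)=\frac12\|u-v\|_1$.

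We dispose of null sets once. The entries of $M(y)$ satisfy only finitely many independent homogeneous linear equations for almost every $y$. Set $M(y)=0$ on the null set where one of them fails. By Fubini's theorem, applied to one letter at a time, a homogeneous linear equation in $M(w)$ that holds for almost every word of a given length then holds for all of them.

\subsection{Policies and the state predictor}
A policy $\pi(a|w,o)$ may depend on the whole history. It is \emph{$\varepsilon$-soft} if it always gives each action probability at least $\varepsilon$. The set of such policies is $\Pi_\varepsilon$, so $\Pi_0$ contains all policies. Let $\pi(w)$ be the product of the action probabilities along $w$, and let $\pi_w$ be the continuation of $\pi$ after $w$.

Write $P_u^\pi$ and $E_u^\pi$ for the law of the outputs and the expectation when $s_0\sim u$. The first $n$ outputs have density $\pi(w)p_u(w)$, and the state predictor is $u^w$, where
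\[
p_u(w)=uM(w)\one,\qquad u^w=\frac{uM(w)}{p_u(w)}.
\]
We write $u_n=u^{y_0\cdots y_{n-1}}$, and likewise $v_n$ for the predictor started from $v$ and fed the same data. For every policy, $\int_{|w|=n}\pi(w)M(w)\one\,dw=\one$. Hence, for all $x\in\mathbb R^I$,
\begin{equation}\label{eq:l1}
\int_{|w|=n}\pi(w)\|xM(w)\|_1\,dw\le\|x\|_1 .
\end{equation}

Fix $\varepsilon>0$ and a memoryless $\varepsilon$-soft behavior policy $\mu(a|o)$. Under $\mu$ the state is a Markov chain with matrix $\mathbf P=\int\mu(a|o)M(y)\,dy$. Let $\nu$ be any stationary law of $\mathbf P$.

\subsection{Unobservable and reachable subspaces}
Define, with $w$ ranging over all words including the empty one,
\begin{align*}
\mathcal N&=\{x: xM(w)\one=0\text{ for all }w\},\\
\mathcal R&=\operatorname{span}\{\nu M(w)\}.
\end{align*}
Both are invariant under every $M(y)$. Every belief obtained from $\nu$ by observing data, under any policy, lies in $\mathcal R$. The \emph{predictive distance} is
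\[
d(u,v)=\tfrac12\min_{z\in\mathcal N}\|u-v+z\|_1 .
\]
By~\eqref{eq:l1}, it controls the entire future under every policy:
\begin{equation}\label{eq:future}
\TV(P_u^\pi,P_v^\pi)\le d(u,v).
\end{equation}
Finally, let $\alpha$ be the largest constant such that, for all $x$,
\begin{equation}\label{eq:alpha}
\sup_\pi\int_{|w|=I-1}\!\!\pi(w)|xM(w)\one|\,dw\ge\alpha\min_{z\in\mathcal N}\|x+z\|_1 .
\end{equation}
Lemma~\ref{lem:alpha} in the Appendix shows that $\alpha>0$ for every POMDP.

\section{Forgetting and Window Q-Learning for POMDPs}\label{sec:main}
This section presents the forgetting theorem and its consequence for Algorithm~\ref{alg}, which is tabular Q-learning on a sliding window~\cite{singh,kara}. Let $\gamma\in[0,1)$ be the discount factor and $H=1/(1-\gamma)$. For $\kappa\in\{0,\varepsilon\}$ put
\[
(\mathsf V_\kappa Q)(x)=\kappa\sum_aQ(x,a)+(1-K\kappa)\max_aQ(x,a).
\]
This is the largest average of $Q(x,\cdot)$ over $\kappa$-soft action distributions. Let $\pi_Q$ be a window policy that attains it. The step size is of order $H/c$ at the $c$-th visit, as in~\cite{jin}.

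\begin{algorithm}[t]
\caption{Window Q-Learning}\label{alg}
\begin{algorithmic}[1]
\State Choose $N\ge1$ and $\kappa$. Set $Q\equiv0$ and $c\equiv0$.
\State Follow $\mu$ for $N$ steps. For $n\ge N$, write $x_n=(y_{n-N},\dots,y_{n-1},o_n)$.
\For{$n=N,N+1,\dots$}
\State Draw $a_n\sim\mu(\cdot|o_n)$. Get the reward $r_n$, the feedback $\xi_n$ and the observation $o_{n+1}$.
\State Increase $c(x_n,a_n)$ by one.
\State $\beta\leftarrow1-(1-1/c(x_n,a_n))^H$.
\State $V_n\leftarrow$ projection of $(\mathsf V_\kappa Q)(x_{n+1})$ on $[0,H]$.
\State $Q(x_n,a_n)\leftarrow(1-\beta)Q(x_n,a_n)+\beta(r_n+\gamma V_n)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main forgetting result]\label{thm:main}
Consider any POMDP as in Section~\ref{sec:model}. In each case below there is an integer $\tau\ge1$ such that
\begin{equation}\label{eq:main}
E_u^\pi\big[D(u_{n'},v_{n'})\big]\le\sqrt\Lambda\;2^{-\lfloor n/\tau\rfloor}
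\end{equation}
for all $n'\ge n\ge0$, all beliefs $u,v\in\mathcal V$ with $u\le\Lambda v$ entrywise, and all policies $\pi$ that are $\varepsilon$-soft during the first $n$ steps.

(i) \emph{Predictions.} $\mathcal V=\mathbb R^I$ and $D=d$. One can take
\[
\tau=(I-1)\left\lceil\frac{2048}{\alpha^2\varepsilon^{I-1}}\right\rceil .
\]

(ii) \emph{State estimates.} $\mathcal V=\mathcal R$ and $D=\TV$.

(iii) \emph{Stable filters.} $\mathcal V=\mathbb R^I$ and $D=\TV$, provided that some belief $\bar v$ with positive entries satisfies $E_u^\mu\|u_n-\bar v_n\|_1\to0$ for every belief $u$.
\end{theorem}

Parts (i) and (ii) make no assumption on the POMDP. To learn a finite table from one trajectory, we assume the following.

\begin{assumption}\label{as:erg}
$\mathbf P$ is irreducible and aperiodic.
\end{assumption}

\begin{assumption}\label{as:fin}
The variables $o$ and $\xi$ take finitely many values. The reward is $r_n=r(s_n,a_n)+\delta_n$ with $r(s,a)\in[0,1]$. Given everything up to and including $a_n$, the noise $\delta_n$ is centered and $\sigma$-sub-Gaussian.
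\end{assumption}

The reward need not be recorded in $y_n$. Performance is measured on a fresh run with the table frozen. Start from $s_0\sim\nu$, follow some $\varepsilon$-soft policy up to a time $t\ge N$, and then switch to $\pi$. Let $J(\pi)=E\sum_{k\ge0}\gamma^kr(s_{t+k},a_{t+k})$, and define
\[
\mathrm{Loss}_\kappa(Q)=\sup\,\big(J(\pi)-J(\pi_Q)\big).
\]
The supremum is over $t$, the policy used before $t$, and $\pi\in\Pi_\kappa$. Thus the competitor knows the model and remembers the whole recorded history. For $\kappa=0$ it is the optimal POMDP policy. For $\kappa=\varepsilon$ the policy used from time $N$ to $t$ may be $\pi_Q$ itself, so the loss also covers arbitrarily long closed-loop operation.

\begin{theorem}[Main convergence result]\label{thm:q}
Suppose that Assumptions~\ref{as:erg} and~\ref{as:fin} hold. Let $Q_n$ be the table before step $n$ of Algorithm~\ref{alg}, and let $\bar Q$ solve~\eqref{eq:qbar} below. There are $C<\infty$ and $\rho<1$, independent of $N$ and $\gamma$, with the following properties.

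(i) For every $\eta\in(0,1)$, with probability at least $1-\eta$,
\[
\|Q_n-\bar Q\|_\infty\le5H\eta\quad\text{for all }n\ge C^NH^8\eta^{-9}.
\]
In particular, $Q_n\to\bar Q$ almost surely.

(ii) Every table $Q$ satisfies
\begin{multline*}
\mathrm{Loss}_\kappa(Q)\le2H\|Q-\bar Q\|_\infty\\
+\begin{cases}CH^2\rho^N,&\kappa=\varepsilon,\\ CH(N+H)\max(\gamma,\rho)^N,&\kappa=0.\end{cases}
\end{multline*}
\end{theorem}

\begin{remark}
Let $\delta\le1/2$ and take $\eta=\delta/(20H^2)$. For $\kappa=\varepsilon$, a window of length $O(\log(H/\delta))$ and $(H/\delta)^{O(1)}$ samples give loss at most $\delta$ with probability at least $1-\delta$. For $\kappa=0$ and fixed $\gamma$, a window of length $O(\log(1/\delta))$ and $\delta^{-O(1)}$ samples suffice. The implied constants depend on the POMDP, $\mu$ and $\varepsilon$.
\end{remark}

\subsection{A Submultiplicative Coefficient for the State Predictor}
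Let $\mathcal V$ and $\mathcal Z$ be subspaces invariant under every $M(y)$, with $z\one=0$ for $z\in\mathcal Z$. Put
\[
\|x\|=\min_{z\in\mathcal Z}\|x+z\|_1,\qquad D(u,v)=\tfrac12\|u-v\|.
\]
The choice $\mathcal Z=\mathcal N$ gives $d$, and $\mathcal Z=\{0\}$ gives $\TV$. We have $|x\one|\le\|x\|$, with equality for $x\ge0$. By invariance of $\mathcal Z$, inequality~\eqref{eq:l1} also holds for $\|\cdot\|$. Define
\begin{equation}\label{eq:psi}
\Psi_n^\pi(u,v)=\int_{|w|=n}\!\pi(w)\sqrt{p_u(w)p_v(w)D(u^w,v^w)}\,dw .
\end{equation}
Here and below, the integrand is zero where $p_up_v=0$. Let $g(n)$ be the supremum of~\eqref{eq:psi} over beliefs $u,v\in\mathcal V$ and $\pi\in\Pi_\varepsilon$. Since $D\le1$, the Cauchy--Schwarz inequality gives $\Psi_n^\pi\le1$. Splitting a word after $m$ letters gives
\begin{multline}\label{eq:chain}
\Psi_{m+n}^\pi(u,v)\\
=\int_{|w|=m}\pi(w)\sqrt{p_u(w)p_v(w)}\;\Psi_n^{\pi_w}(u^w,v^w)\,dw .
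\end{multline}

\begin{proposition}\label{prop:sub}
Let $A\ge1$. Suppose that for all beliefs $u,v\in\mathcal V$ there are beliefs $b,b'\in\mathcal V$ with
\begin{equation}\label{eq:dec}
v-u-A\,D(u,v)\,(b-b')\in\mathcal Z .
\end{equation}
Then the following hold.

(i) $\Psi_{m+n}^\pi(u,v)\le\sqrt2\,\Psi_m^\pi(u,v)$ for every policy $\pi$.

(ii) $g(m+n)\le2\sqrt A\,g(m)\,g(n)$.

(iii) If $g(\tau)\le1/(4\sqrt A)$ for some $\tau\ge1$, then~\eqref{eq:main} holds.
\end{proposition}

\begin{proof}
Consider the bilinear map
\[
[x,x']=(x'\one)\,x-(x\one)\,x' .
\]
It satisfies $[x,x]=0$, and $[x,z]\in\mathcal Z$ for $z\in\mathcal Z$. It clears the denominators of Bayes' rule:
\begin{equation}\label{eq:bil}
p_u(w)p_v(w)D(u^w,v^w)=\tfrac12\big\|[uM(w),vM(w)]\big\| .
\end{equation}
On the right side, $v$ may be replaced by $v-u$, or by any vector that differs from $v-u$ by an element of $\mathcal Z$.

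(i) For $x\ge0$ we have $\|[x,x']\|\le2(x\one)\|x'\|$. So~\eqref{eq:bil} is at most $p_u(w)\|(v-u)M(w)\|$. By Cauchy--Schwarz and~\eqref{eq:l1},
\[
\Psi_n^\pi(u,v)\le\|v-u\|^{1/2}=\sqrt{2D(u,v)}.
\]
Apply this to $(u^w,v^w)$ in~\eqref{eq:chain}.

(ii) Replace $v$ on the right of~\eqref{eq:bil} by $AD(u,v)(b-b')$. The triangle inequality and subadditivity of the square root give, for $\pi\in\Pi_\varepsilon$,
\begin{align*}
\Psi_n^\pi(u,v)&\le\sqrt{AD(u,v)}\,\big(\Psi_n^\pi(u,b)+\Psi_n^\pi(u,b')\big)\\
&\le2\sqrt A\,g(n)\sqrt{D(u,v)}.
\end{align*}
Apply this in~\eqref{eq:chain}, noting that $u^w,v^w\in\mathcal V$ and $\pi_w\in\Pi_\varepsilon$.

(iii) Let $k=\lfloor n/\tau\rfloor$. If $k\ge1$, then (ii) gives $g(k\tau)\le2^{-k-1}$. Only the first $k\tau$ steps of $\pi$ enter $\Psi_{k\tau}^\pi$, so (i) gives $\Psi_{n'}^\pi(u,v)\le2^{-k}$. This also holds for $k=0$. Finally, $u\le\Lambda v$ implies $p_u\le\sqrt{\Lambda p_up_v}$, and $D\le\sqrt D$. Hence the left side of~\eqref{eq:main} is at most $\sqrt\Lambda\,\Psi_{n'}^\pi(u,v)$.
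\end{proof}

To prove Theorem~\ref{thm:main}, it remains to check~\eqref{eq:dec} and to find one time at which $g$ is small. This is done in Appendix~\ref{app:a}.

\subsection{Entropy and Ergodicity of the HMM}
Part (i) of the next result removes the hypotheses of~\cite{birch,travers}. Part (ii) is a geometric ergodicity statement for the exact predictor that needs no positivity.

\begin{proposition}\label{prop:hmm}
(i) In every stationary HMM with finitely many states, the conditional mutual information between $(y_n)_{n<0}$ and $(y_n)_{n\ge N}$, given $y_0,\dots,y_{N-1}$, decays exponentially in $N$. In particular, for a finite alphabet, the conditional entropy of $y_N$ given $y_0,\dots,y_{N-1}$ converges exponentially to the entropy rate.

(ii) Under Assumption~\ref{as:erg}, the law of $u_n$ under $P_u^\mu$ converges exponentially in the $1$-Wasserstein distance, uniformly over beliefs $u\in\mathcal R$. The limit does not depend on $u$.
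\end{proposition}

\begin{proof}
(i) Let $W=(y_0,\dots,y_{N-1})$ and $Y=(y_n)_{n\ge N}$. Given $(s_0,W)$, the past is independent of $Y$. So it suffices to bound the mutual information of $s_0$ and $Y$ given $W$.

Let $\Delta$ be the expected $\TV$ distance between their joint law given $W$ and the product of its marginals. Condition on $s_0=i$, and use~\eqref{eq:future} and Theorem~\ref{thm:main}(i) with $v=\nu$ and $\Lambda=1/\nu_i$. This gives
\[
\Delta\le\sum_i\sqrt{\nu_i}\,2^{-\lfloor N/\tau\rfloor}\le\sqrt I\,2^{-\lfloor N/\tau\rfloor}.
\]
Conditioning on $Y$ instead shows that $\Delta$ is the expected $\TV$ distance between the laws of $s_0$ given $(W,Y)$ and given $W$. Entropy is $\frac12$-H\"older on the simplex, so the mutual information is $O(\sqrt\Delta)$. The error of the entropy estimate is the mutual information of $y_N$ and the past given $W$, which is no larger.

(ii) Let $n\ge2m$ and let $w$ be the last $m$ outputs. Apply Theorem~\ref{thm:main}(ii) from time $n-m$, with $v=\nu$ and $\Lambda=1/\min_i\nu_i$. Then $E_u^\mu\|u_n-\nu^w\|_1$ is exponentially small in $m$. By Assumption~\ref{as:erg}, so is the $\TV$ distance between the law of $w$ and its stationary law. Thus all the laws of $u_n$, for $n\ge2m$ and $u\in\mathcal R$, lie in one Wasserstein ball whose radius is exponentially small in $m$. Completeness gives the claim.
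\end{proof}

\subsection{Estimating the Q-function from a Window}
Suppose that Assumptions~\ref{as:erg} and~\ref{as:fin} hold. Call a window $x=(w,o)$ \emph{admissible} if it has positive stationary probability under $\mu$. Since $\nu$ and $\mu$ are positive, only admissible windows occur under any policy. Norms of tables are taken over these windows. Let $\bar Q$ solve
\begin{equation}\label{eq:qbar}
\bar Q(x,a)=E\big[r(s_n,a)+\gamma\bar V(x_{n+1})\,\big|\,x_n=x,a_n=a\big],
\end{equation}
where $\bar V=\mathsf V_\kappa\bar Q$ and the expectation refers to the stationary process under $\mu$. The right side is a $\gamma$-contraction, so $\bar Q$ is unique and takes values in $[0,H]$. Set $\bar V=0$ on the other windows.

Theorem~\ref{thm:q}(i) is proved in Appendix~\ref{app:b}. We now prove part (ii).

\begin{proof}
For $x=(w,o)$ let $b_x(i)\propto\nu^w_iO_i(o)$. This is the conditional law of $s_n$ in~\eqref{eq:qbar}. On the evaluation run, the law of $s_n$ given the recorded history, $o_n$ and $a_n$ is $b_n(i)\propto u_n(i)O_i(o_n)$, where $u_0=\nu$. Put $e_n=E\,\TV(b_n,b_{x_n})$.

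Conditioning two beliefs $u,v$ on an observation drawn under $u$ at most doubles their expected distance. Indeed, the expected $\ell_1$ distance of the posteriors is at most
\[
\sum_{o,i}|u_i-v_i|O_i(o)+\sum_o\Big|\sum_i(u_i-v_i)O_i(o)\Big|\le2\|u-v\|_1 .
\]
Now condition on the history before time $t+k-N$. The true belief at that time lies in $\mathcal R$ and is at most $\nu/\min_i\nu_i$. If $\kappa=\varepsilon$, all of the next $N$ steps are $\varepsilon$-soft. If $\kappa=0$, the first $\max(N-k,0)$ of them are. With $\rho=2^{-1/\tau}$, Theorem~\ref{thm:main}(ii) gives
\begin{equation}\label{eq:en}
e_{t+k}\le\begin{cases}C\rho^N,&\kappa=\varepsilon,\\ C\rho^{\max(N-k,0)},&\kappa=0.\end{cases}
\end{equation}

Given $x_n$ and $a_n$, the mean of $r(s_n,a_n)+\gamma\bar V(x_{n+1})$ is a function of $s_n$ with values in $[0,H]$. Its average under $b_{x_n}$ is $\bar Q(x_n,a_n)$. Therefore
\[
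\big|E[r(s_n,a_n)+\gamma\bar V(x_{n+1})-\bar Q(x_n,a_n)]\big|\le He_n .
\]
Put $G_n=E[\bar Q(x_n,a_n)-\bar V(x_n)]$. Telescoping yields, for every $\pi\in\Pi_\kappa$,
\[
\Big|J(\pi)-E\bar V(x_t)-\sum_k\gamma^kG_{t+k}\Big|\le H\sum_k\gamma^ke_{t+k}.
\]
The term $E\bar V(x_t)$ does not depend on $\pi$. We have $G_{t+k}\le0$ for every $\pi\in\Pi_\kappa$, and $G_{t+k}\ge-2\|Q-\bar Q\|_\infty$ for $\pi_Q$. The claim follows from~\eqref{eq:en} and
\[
\sum_k\gamma^k\rho^{\max(N-k,0)}\le(N+H)\max(\gamma,\rho)^N .
\]
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{A hidden switch}
Let $s,a,o\in\{\pm1\}$ and $s_{n+1}=a_ns_n$. The sensor reports $o=s$ with probability $(1+\theta)/2$, where $0\le\theta<1$. The feedback is uninformative and $\mu$ is uniform. All entries of $\mathbf P$ and of the observation matrix are positive, so both assumptions of~\cite{yoon} hold.

If $\theta=0$, then $\|u_n-v_n\|_1$ is constant. Here $\mathcal N$ is spanned by $(1,-1)$ and $\mathcal R$ by $(1,1)$. So $d$ cannot be replaced by $\TV$ in Theorem~\ref{thm:main}(i), and $\mathcal R$ cannot be replaced by $\mathbb R^I$ in (ii).

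If $\theta>0$, then $d=\TV$, and Remark~\ref{rem:obs} below gives $\tau=\lceil2048/\theta^2\rceil$. This order is sharp. Let $u$ be the point mass at $+1$, let $v$ be uniform, and let $f_\pm$ be the law of the first $n$ outputs given $s_0=\pm1$. By Cauchy--Schwarz,
\begin{align*}
E_u^\mu d(u_n,v_n)&=\sum\frac{f_+f_-}{f_++f_-}\\
&\ge\tfrac12\Big(\sum\sqrt{f_+f_-}\Big)^2=\tfrac12(1-\theta^2)^n .
\end{align*}
In particular, no exponential rate is common to all two-state models.

It also matters that the predictor uses the true parameter. Run it with $\theta>0$ on data generated with $\theta=0$. Its log-odds for $s_0$ then move by a fixed multiple of a simple random walk. With probability of order $n^{-1/2}$ this walk is in $\{-1,0,1\}$ at time $n$. On that event, two distinct positive initial beliefs give predictions a fixed distance apart.

\subsection{A combination lock}
Take states $0,\dots,I-1$, a constant observation, and $\xi$ equal to the reward. State $0$ is absorbing. The action \emph{advance} moves $i$ to $i+1$ for $1\le i<I-1$; at $I-1$ it pays $1$ and returns to state $1$. The action \emph{reset} sends every nonzero state to $1$. All other rewards are zero.

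Let $u$ be the point mass at $1$, let $v$ be uniform on $\{0,1\}$, and advance independently with probability $\varepsilon\le1/2$. Until $I-1$ consecutive advances occur, $v_n$ keeps mass $1/2$ at state $0$, and~\eqref{eq:future} gives $d(u_n,v_n)\ge1/2$. Hence
\[
E_u^\pi d(u_n,v_n)\ge\tfrac12(1-n\varepsilon^{I-1}).
\]
Taking $n=3\tau$ in~\eqref{eq:main} forces $\tau\ge\varepsilon^{-(I-1)}/5$. So exploration is necessary, and the exponent $I-1$ in Theorem~\ref{thm:main}(i) is sharp.

\section{Conclusion}\label{sec:con}
Every finite POMDP under an exploring policy forgets exponentially fast. This holds for predictions from any dominating initial belief, and for the state estimate itself on the reachable subspace. Consequently, on-line Q-learning on a short window is near-optimal without a filter stability assumption.

The rates depend on the model, as they must. The Q-learning guarantee is relative to the recorded history, so a continuous reward enters the window only after quantization. We have not proved convergence of the recursive likelihood estimator of~\cite{yoon} without positivity. That estimator runs the predictor at wrong parameters, where exponential forgetting can fail.

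\section*{Appendix}

\subsection{Exponential Forgetting}\label{app:a}

\subsubsection{Predictions}
Take $\mathcal V=\mathbb R^I$ and $\mathcal Z=\mathcal N$. Define the Hellinger affinity
\[
B_n^\pi(u,v)=\int_{|w|=n}\pi(w)\sqrt{p_u(w)p_v(w)}\,dw .
\]
We look for $L\ge1$ and $h>0$ such that
\begin{equation}\label{eq:hel}
1-B_L^\pi(u,v)\ge h\,d(u,v)^2
\end{equation}
for all beliefs $u,v$ and all $\pi\in\Pi_\varepsilon$.

\begin{lemma}\label{lem:alpha}
We have $\alpha>0$, and~\eqref{eq:hel} holds with $L=I-1$ and $h=\alpha^2\varepsilon^{I-1}/2$.
\end{lemma}

\begin{proof}
We use a classical dimension argument~\cite{paz}. Let $\mathcal N_k$ be the set of $x$ with $xM(w)\one=0$ for all $|w|\le k$. Then
\[
\mathcal N_{k+1}=\{x\in\mathcal N_0:xM(y)\in\mathcal N_k\text{ for all }y\}.
\]
This decreasing sequence is constant once two consecutive terms agree. Since $\dim\mathcal N_0=I-1$, we get $\mathcal N_{I-1}=\mathcal N$.

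The left side of~\eqref{eq:alpha} is a seminorm that vanishes on $\mathcal N$. If it vanishes at $x$, the uniform policy shows that $xM(w)\one=0$ for all $|w|=I-1$. Integrating out the last letters gives the same for shorter words, so $x\in\mathcal N$. Thus~\eqref{eq:alpha} compares two norms on the finite-dimensional space $\mathbb R^I/\mathcal N$, and $\alpha>0$.

Let $\pi\in\Pi_\varepsilon$ and let $\pi'$ be any policy. For $|w|=L$ we have $\pi(w)\ge\varepsilon^L\pi'(w)$. Hence
\[
1-B_L^\pi=\tfrac12\int\pi(w)(\sqrt{p_u}-\sqrt{p_v})^2dw\ge\varepsilon^L(1-B_L^{\pi'}).
\]
Two laws with affinity $B$ satisfy $1-B\ge\TV^2/2$. Take the supremum over $\pi'$ and use~\eqref{eq:alpha} with $x=u-v$.
\end{proof}

\begin{lemma}\label{lem:tele}
If~\eqref{eq:hel} holds, then~\eqref{eq:main} holds with $\mathcal V=\mathbb R^I$, $D=d$ and $\tau=L\lceil1024/h\rceil$.
\end{lemma}

\begin{proof}
Choose $z\in\mathcal N$ minimizing $\|v-u+z\|_1$. The entries of $v-u+z$ sum to zero, so its positive and negative parts both have mass $d(u,v)$. This gives~\eqref{eq:dec} with $A=1$.

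Fix $u,v$ and $\pi\in\Pi_\varepsilon$. Applying~\eqref{eq:hel} to $u^w$, $v^w$ and $\pi_w$ gives
\[
B_{jL}^\pi-B_{(j+1)L}^\pi\ge h\int_{|w|=jL}\!\pi(w)\sqrt{p_up_v}\,d(u^w,v^w)^2dw .
\]
The left sides sum over $j$ to at most $1$. So for each $k\ge1$ there is $j<k$ for which the integral is at most $1/(kh)$. The measure $\pi(w)\sqrt{p_up_v}\,dw$ has mass at most $1$, so H\"older's inequality gives $\Psi_{jL}^\pi(u,v)\le(kh)^{-1/4}$. By Proposition~\ref{prop:sub}(i),
\[
g(kL)\le\sqrt2\,(kh)^{-1/4}.
\]
This is at most $1/4$ when $kh\ge1024$, and Proposition~\ref{prop:sub}(iii) applies.
\end{proof}

Lemmas~\ref{lem:alpha} and~\ref{lem:tele} prove Theorem~\ref{thm:main}(i).

\begin{remark}\label{rem:obs}
Proposition~\ref{prop:sub} and Lemma~\ref{lem:tele} do not use $\varepsilon>0$. Suppose that the laws of $o$ under any two beliefs $u,v$ are at distance at least $\theta\,\TV(u,v)$, as assumed in~\cite{golowich}. Then $\mathcal N=\{0\}$, and~\eqref{eq:hel} holds for all policies with $L=1$ and $h=\theta^2/2$. A predictor started from the uniform belief thus has expected error at most $\delta$ after $O(\theta^{-2}\log(I/\delta))$ steps, with an absolute constant.
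\end{remark}

\subsubsection{State estimates}
We prove Theorem~\ref{thm:main}(ii) and (iii) together, with $\mathcal Z=\{0\}$. In case (ii), the support of $\nu$ is closed under every action because $\mu$ is positive. All vectors of $\mathcal R$ live on this support, so we delete the other states. In case (iii), write $\nu$ for $\bar v$. In both cases $\nu\in\mathcal V$ and $\nu_*=\min_i\nu_i>0$.

For distinct beliefs $u,v\in\mathcal V$, the entries of $(v-u)/\TV(u,v)$ lie in $[-1,1]$ and sum to zero. Hence
\[
b=\nu+\nu_*\frac{v-u}{\TV(u,v)}
\]
is a belief in $\mathcal V$. This gives~\eqref{eq:dec} with $b'=\nu$ and $A=1/\nu_*$. By Proposition~\ref{prop:sub}(iii), it remains to show that $\inf_{n\ge1}g(n)=0$.

\begin{lemma}\label{lem:mu}
Let $\eta_m$ be the supremum of $\Psi_m^\mu(u,v)$ over beliefs $u,v\in\mathcal V$. Then $\liminf_m\eta_m=0$.
\end{lemma}

\begin{proof}
Define the seminorms
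\[
S_m(x)=\int_{|w|=m}\mu(w)\big\|xM(w)-(xM(w)\one)\,\nu^w\big\|_1dw .
\]
Words with $p_\nu(w)=0$ have $M(w)=0$ and contribute nothing. For a belief $u$, $S_m(u)$ is the expectation of $\|u^w-\nu^w\|_1$ under $P_u^\mu$. We claim that $S_m\to0$ on $\mathcal V$ along a subsequence. In case (iii) this follows from the hypothesis, since beliefs span $\mathbb R^I$.

In case (ii), extend the stationary process under $\mu$ to negative times. The conditional laws $X_m=\nu^{y_{-m}\cdots y_{-1}}$ of $s_0$ form a bounded martingale, so they converge in $L^1$. For each $k$,
\[
\int_{|w'|=k}\mu(w')S_m(\nu M(w'))\,dw'=E\|X_{m+k}-X_m\|_1\to0
\]
as $m\to\infty$. Along a diagonal subsequence, $S_m(\nu M(w'))\to0$ for almost every word $w'$ of every length. The vectors $x$ with $S_m(x)\to0$ along this subsequence form a subspace. By our convention on null sets, it contains every $\nu M(w')$, hence all of $\mathcal R$. This proves the claim.

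Expanding in a basis of $\mathcal V$ shows that the convergence is uniform over beliefs in $\mathcal V$. Finally, insert $\nu^w$ between $u^w$ and $v^w$ in~\eqref{eq:psi}. The triangle and Cauchy--Schwarz inequalities give $\Psi_m^\mu(u,v)\le S_m(u)^{1/2}+S_m(v)^{1/2}$.
\end{proof}

\begin{lemma}\label{lem:soft}
For all $k,m\ge1$, $g(km)\le\sqrt2\,\eta_m+(1-\varepsilon^m)^k$.
\end{lemma}

\begin{proof}
For $\pi\in\Pi_\varepsilon$ there is a policy $\pi'$ with
\[
\pi(a|w,o)=\varepsilon\mu(a|o)+(1-\varepsilon)\pi'(a|w,o).
\]
Let $\chi$ be a sequence of $km$ independent Bernoulli$(\varepsilon)$ variables. Let $\pi^\chi$ use $\mu$ at the times marked $1$, and $\pi'$ at the others. Then $\pi(w)=E_\chi\pi^\chi(w)$, and so $\Psi_{km}^\pi=E_\chi\Psi_{km}^{\pi^\chi}$.

Except with probability $(1-\varepsilon^m)^k$, one of the $k$ consecutive blocks of length $m$ consists of ones. If it starts at time $t$, then~\eqref{eq:chain} gives $\Psi_{t+m}^{\pi^\chi}\le\eta_m$, and Proposition~\ref{prop:sub}(i) gives $\Psi_{km}^{\pi^\chi}\le\sqrt2\,\eta_m$. Otherwise we use $\Psi_{km}^{\pi^\chi}\le1$.
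\end{proof}

Choose $m$ by Lemma~\ref{lem:mu} and then $k$ in Lemma~\ref{lem:soft}. This makes $g(km)$ arbitrarily small and completes the proof of Theorem~\ref{thm:main}. \hfill$\blacksquare$

\subsection{Convergence of the Q-function Estimation}\label{app:b}
We prove Theorem~\ref{thm:q}(i), for any initial state. Constants $C$ may change from line to line, and depend only on the POMDP and $\mu$.

\subsubsection{Concentration}
Fix an admissible pair $(x,a)$, with stationary probability $q$. There are at most $C^N$ such pairs. Also $q\ge C^{-N}$, because some state path contributes a product of $O(N)$ positive model probabilities. Let $c_n$ be the number of visits to $(x,a)$ before time $n$. Let $Z_n$ be the sum, over those visits $t$, of
\[
\zeta_t=r_t+\gamma\bar V(x_{t+1})-\bar Q(x,a).
\]

Consider a sum $\sum_{N\le t<m}f_t$, where $m\le n$ and $f_t$ is a fixed function of $(s_t,y_{t-N},\dots,y_{t+1})$ bounded by $f_*$. Form its Doob martingale for $\mathcal G_j=\sigma(s_0,y_0,\dots,y_{j-1},s_j)$. By Assumption~\ref{as:erg} there is $\lambda<1$ such that, for $j\le t-N$, the mean of $f_t$ given $\mathcal G_j$ is within $Cf_*\lambda^{t-N-j}$ of the stationary mean. Moreover, $f_t$ is $\mathcal G_{t+2}$-measurable. So the increments are at most $CNf_*$, and the initial bias is at most $Cf_*$. By Azuma's inequality, the sum is within $CNf_*n^{3/4}$ of its stationary mean, except with probability $2e^{-\sqrt n}$.

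Apply this to the indicator of a visit, and to that indicator times $\zeta_t-\delta_t$. The latter is bounded by $H$, and has stationary mean zero by~\eqref{eq:qbar}. The noise terms $\delta_t$ sum to a sub-Gaussian martingale, which obeys the same tail bound. Thus, except with probability $Cne^{-\sqrt n}$,
\[
|c_n-nq|\le CNn^{3/4},\qquad\max_{m\le n}|Z_m|\le CNHn^{3/4}.
\]
Take $n_0=\lceil(C^NH^2/\eta)^4\rceil$ with $C$ large. By a union bound, with probability at least $1-\eta$, all pairs and all $n\ge n_0$ satisfy
\begin{equation}\label{eq:event}
\Big|\frac{c_n}{nq}-1\Big|\le\frac1{2H},\qquad\frac{2H}{c_n}\max_{m\le n}|Z_m|\le\eta .
\end{equation}
We work on this event.

\subsubsection{Contraction}
Let $t_j$ be the time of the $j$-th visit to $(x,a)$, and put $\omega_j=j^H-(j-1)^H$. The choice of step size gives
\begin{multline}\label{eq:unroll}
c_n^H\,(Q_n-\bar Q)(x,a)=\sum_{j\le c_n}\omega_j\zeta_{t_j}\\
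+\gamma\sum_{j\le c_n}\omega_j\big(V_{t_j}-\bar V(x_{t_j+1})\big).
\end{multline}
The weights are nondecreasing and $\omega_j\le Hj^{H-1}$. By summation by parts and~\eqref{eq:event}, the first sum is at most $\eta c_n^H$ in absolute value for $n\ge n_0$. Also,
\[
|V_t-\bar V(x_{t+1})|\le\min\big(H,\|Q_t-\bar Q\|_\infty\big).
\]

Let $n_{k+1}=\lceil8^{1/H}n_k\rceil$ and $\Delta_k=\sup_{n\ge n_k}\|Q_n-\bar Q\|_\infty$. From~\eqref{eq:unroll}, $\Delta_0\le\eta+\gamma H\le H$. By~\eqref{eq:event}, $c_n^H/(nq)^H\in[\frac12,2]$. Hence $\vartheta=c_{n_k}^H/c_n^H\le\frac12$ for $n\ge n_{k+1}$. Subtracting~\eqref{eq:unroll} at time $n_k$ from~\eqref{eq:unroll} at such a time $n$ gives
\[
|(Q_n-\bar Q)(x,a)|\le\vartheta\Delta_k+\gamma(1-\vartheta)\Delta_k+2\eta .
\]
Therefore $\Delta_{k+1}\le(1-\frac1{2H})\Delta_k+2\eta$, and
\[
\Delta_k\le He^{-k/(2H)}+4H\eta .
\]
For $k=\lceil2H\log(1/\eta)\rceil$ this is at most $5H\eta$. Since $n_0\ge9H$, we have $n_{j+1}\le9^{1/H}n_j$ for every $j$. Hence
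\[
n_k\le9\eta^{-5}n_0\le C^NH^8\eta^{-9}.
\]
This proves the finite-sample bound. Letting $\eta\to0$ gives almost sure convergence. \hfill$\blacksquare$

\end{document}
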